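# UNIFORM STABILITY OF PARTICLE FILTERS WITH APPROXIMATE MODELS: A PROOF BY ONE-STEP CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of the stability theorem of Torma and Szepesvári. The theorem bounds, uniformly in time, the error of a particle filter run with an approximate model. It assumes that the transition and observation densities are bounded away from zero and infinity, and that the model error is bounded in the Hilbert metric. The proof uses a single distance between random measures, in which the exact filter contracts at every step while sampling and model errors are both small. The theorem, with its original constants, then follows from a scalar linear recursion.

**Keywords:** Particle filter, N-IPS, Uniform stability, Hilbert metric

## 1. INTRODUCTION

A particle filter makes a sampling error at every step. If it runs with a modified model, it makes a model error at every step as well. For on-line use one needs to know that these errors do not accumulate. Torma and Szepesvári (2001, Theorem 3.1) proved this for densities bounded above and below, in their study of LS-N-IPS, a version of the N-Interacting Particle System (N-IPS) filter with local search.

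Their proof is brief because it imports three results: the uniform convergence theorem of Del Moral (1998), Birkhoff's contraction theorem, and a comparison between total variation and the Hilbert metric. Underneath is a mismatch between two distances. The filter contracts the Hilbert metric, but in that metric an empirical measure is infinitely far from every density. The expected error on a test function suits sampling, but a filter step can enlarge it. The standard remedy is to follow each local error over all later steps and sum the results by means of a forgetting theorem.

Here the mismatch is removed by taking the expected error on a test function *after the worst bounded reweighting of the two measures*. A filter step turns one such test into another one of smaller oscillation, so it is a contraction. Only one time step ever has to be examined, and no result on filters or positive operators is needed.

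Section 2 fixes the algorithm and the notation. Section 3 contains the theorem and its proof. Section 4 compares the argument with earlier ones and credits its ingredients, and Section 5 concludes.

## 2. THE N-IPS ALGORITHM WITH AN APPROXIMATE MODEL

Let the hidden state have transition density $K(x,z)$ with respect to Lebesgue measure on $\mathcal X$, and let $g(y|x)$ be the observation density. All functions below are measurable. Write

$$\mu(\varphi)=\int\varphi\,d\mu,\qquad K\varphi(x)=\int K(x,z)\varphi(z)\,dz,\qquad (F\mu)(\varphi)=\mu(K\varphi),$$

and let $G_y$ denote multiplication by $g(y|\cdot)$. A *weight* is a positive function $w$ bounded away from zero and infinity. It acts on probability measures by

$$(w\cdot\mu)(\varphi)=\frac{\mu(w\varphi)}{\mu(w)},\qquad\text{so that}\qquad v\cdot(w\cdot\mu)=(vw)\cdot\mu .$$

With $g_t=g(Y_t|\cdot)$, the posterior starts from $\pi_0$ and satisfies

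$$\pi_{t+1}=g_{t+1}\cdot F\pi_t .$$

An approximate model consists of a prior $\hat\pi_0$, transition densities $\hat K_t$ and an observation density $\hat g$. These define $\hat F_t$, $\hat G_y$ and $\hat g_t$ in the same way. The algorithm is the following.

1. Draw $X_0^{(1)},\dots,X_0^{(N)}$ independently from $\hat\pi_0$.
2. For $t=0,1,\dots$:
   - Draw $Z_{t+1}^{(i)}\sim\hat K_t(X_t^{(i)},\cdot)$ independently, and put $\eta_{t+1}=\frac1N\sum_i\delta_{Z_{t+1}^{(i)}}$.
   - Draw $X_{t+1}^{(1)},\dots,X_{t+1}^{(N)}$ independently from $\hat g_{t+1}\cdot\eta_{t+1}$.

Its output is $\hat\pi_t^N=\frac1N\sum_i\delta_{X_t^{(i)}}$. The density $\hat K_t$ may depend on $Y_{0:t+1}$. In LS-N-IPS it describes a prediction followed by the local search.

Model errors are measured in the Hilbert projective metric

$$h(\mu,\nu)=\inf\{\log(M/m):\ 0<m\le M,\ \ m\nu\le\mu\le M\nu\}.$$

It is immediate from this formula that $h$ is symmetric, obeys the triangle inequality, ignores positive constant factors, and satisfies

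$$h(w\cdot\mu,\,w\cdot\nu)=h(\mu,\nu).\tag{1}$$

For operators, $h(A,B)=\sup_\mu h(A\mu,B\mu)$, where $\mu$ ranges over probability measures. Remark 3.2 covers the reading in which $\mu$ ranges over densities only.

## 3. UNIFORM STABILITY OF THE ALGORITHM

Bound (4) below is the theorem of Torma and Szepesvári, with the hats on the constants omitted. The proof gives (3) on the way.

**Theorem 3.1.** *Suppose that, for some $a,\varepsilon,\beta>0$ and all $t,x,y,z$,*

$$\frac1a\le g(y|x),\,\hat g(y|x)\le a,\qquad \varepsilon\le K(x,z),\,\hat K_t(x,z)\le\frac1\varepsilon,\tag{2}$$

*and that $h(G_y,\hat G_y)$, $h(F,\hat F_t)$ and $h(\pi_0,\hat\pi_0)$ are at most $\beta$. Put*

$$C(K)=\log\sup_{x,z,x',z'}\frac{K(x,z)K(x',z')}{K(x',z)K(x,z')},\qquad\tau=\tanh\frac{C(K)}4,$$

$$\gamma=1+2\log a,\qquad\alpha=\frac{\varepsilon^2}{\varepsilon^2+\gamma}.$$

*Then, for every $N\ge1$ and every $f$ with $\|f\|_\infty\le1$, the error*

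$$\Delta=\sup_{t\ge0}E\big(|\hat\pi_t^N(f)-\pi_t(f)|\ \big|\ Y_{0:t}\big)$$

*satisfies*

$$\Delta\le\frac{4a^2}{\varepsilon^4\sqrt N}+\frac{\beta}{1-\tau}\tag{3}$$

*and*

$$\Delta\le\frac{5\exp(2\gamma)}{N^{\alpha/2}}+\frac{4\beta}{\log(3)\,(1-\tau)}.\tag{4}$$

**Proof.** Fix the observations, so that $E$ averages over the draws of the algorithm only. By (2), $\varepsilon\le1\le a$, and $\mathcal X$ has finite positive measure. Also $e^{C(K)}\le\varepsilon^{-4}$, whence

$$\frac1{1-\tau}=\frac{1+e^{C(K)/2}}2\le\varepsilon^{-2}.\tag{5}$$

For random probability measures $\mu,\nu$, define

$$d(\mu,\nu)=\sup_{\substack{\varepsilon\le v\le1/\varepsilon\\ 0\le\varphi\le1}}E\,\big|(v\cdot\mu)(\varphi)-(v\cdot\nu)(\varphi)\big|,\tag{6}$$

where the functions $v,\varphi$ are non-random. This distance obeys the triangle inequality. By shifting and scaling, the expectation in (6) is at most $\operatorname{osc}(\varphi)\,d(\mu,\nu)$ for any bounded $\varphi$, where $\operatorname{osc}(\varphi)=\sup\varphi-\inf\varphi$.

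**Step 1: model error.** *For probability measures with $h(\mu,\nu)\le H$, and for $0\le\varphi\le1$,*

$$|\mu(\varphi)-\nu(\varphi)|\le\tanh(H/4).\tag{7}$$

*Hence, by (1), $h(\mu,\nu)\le H$ implies $d(\mu,\nu)\le H/4$.*

By symmetry assume $p=\mu(\varphi)\ge q=\nu(\varphi)$. Put $A=\sqrt{p(1-q)}$ and $B=\sqrt{q(1-p)}$. If $m\nu\le\mu\le M\nu$, then $p\le Mq$ and $m(1-q)\le1-p$. Thus $A\le e^{H/2}B$, which rearranges to $A-B\le\tanh(H/4)(A+B)$. The arithmetic–geometric mean inequality gives $A+B\le1$. Therefore $p-q=(A-B)(A+B)\le\tanh(H/4)$.

**Step 2: contraction.** *For every non-random weight $w$,*

$$d(w\cdot F\mu,\ w\cdot F\nu)\le\tau\,d(\mu,\nu).$$

Take $v,\varphi$ as in (6), and put

$$u=\frac{vw}{\int vw\,dz},\qquad v'=Ku,\qquad\varphi'=\frac{K(u\varphi)}{Ku}.$$

Then

$$\big((vw)\cdot F\mu\big)(\varphi)=\frac{\mu(K(u\varphi))}{\mu(Ku)}=(v'\cdot\mu)(\varphi'),$$

and likewise for $\nu$. Since $u$ is a probability density, (2) gives $\varepsilon\le v'\le1/\varepsilon$, so $v'$ is allowed in (6). Moreover $\varphi'(x)=(u\cdot F\delta_x)(\varphi)$, and $h(F\delta_x,F\delta_{x'})\le C(K)$ by the definition of $C(K)$. So (1) and (7) give $\operatorname{osc}(\varphi')\le\tau$, which proves the claim.

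**Step 3: sampling error.** *Let $\eta$ be the empirical measure of $N$ points that are independent given a $\sigma$-field $\mathcal F$, and let $\mu$ be the average of their conditional laws. If $w$ is a non-random weight with $\sup w/\inf w\le r$, then*

$$d(w\cdot\eta,\ w\cdot\mu)\le rs,\qquad\text{where } s=\frac1{\varepsilon^2\sqrt N}.$$

Take $v,\varphi$ as in (6), and put $u=vw/\inf(vw)$, so that $1\le u\le r/\varepsilon^2$. The function $\psi=u\,[\varphi-(u\cdot\mu)(\varphi)]$ is fixed given $\mathcal F$, and satisfies $\mu(\psi)=0$ and $|\psi|\le r/\varepsilon^2$. Now

$$\big|(u\cdot\eta)(\varphi)-(u\cdot\mu)(\varphi)\big|=\frac{|\eta(\psi)|}{\eta(u)}\le|\eta(\psi)|.$$

Given $\mathcal F$, the average $\eta(\psi)$ has mean zero and variance at most $r^2/(\varepsilon^4N)$. Hence $E|\eta(\psi)|\le rs$.

**Step 4: the recursion.** Let $e_t=d(\hat\pi_t^N,\pi_t)$, and abbreviate $\mu=\hat\pi_t^N$, $g=g_{t+1}$, $\hat g=\hat g_{t+1}$. By (1) and the hypotheses,

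$$h(\hat g\cdot\hat F_t\mu,\ g\cdot F\mu)\le h(\hat g\cdot\hat F_t\mu,\ g\cdot\hat F_t\mu)+h(\hat F_t\mu,\,F\mu)\le2\beta.$$

The first three steps therefore give

$$\begin{aligned}
d(\hat\pi_{t+1}^N,\ \hat g\cdot\eta_{t+1})&\le s&&\text{(Step 3, } w=1),\\
d(\hat g\cdot\eta_{t+1},\ \hat g\cdot\hat F_t\mu)&\le a^2s&&\text{(Step 3, } w=\hat g),\\
d(\hat g\cdot\hat F_t\mu,\ g\cdot F\mu)&\le\beta/2&&\text{(Step 1)},\\
d(g\cdot F\mu,\ \pi_{t+1})&\le\tau e_t&&\text{(Step 2)}.
\end{aligned}\tag{8}$$

Adding these,

$$e_{t+1}\le\tau e_t+b,\qquad b=2a^2s+\beta/2.$$

Steps 1 and 3 also give $e_0\le s+\beta/4\le b$. By induction, $e_t\le b/(1-\tau)$ for all $t$. Taking $v=1$ and using $\operatorname{osc}(f)\le2$ yields $\Delta\le2b/(1-\tau)$. With (5), this proves (3).

It remains to put the bound in the form (4). Let $\rho=2a^2\varepsilon^{-4}N^{-1/2}$. Since $\Delta\le2$, the term $2\rho$ in (3) may be replaced by $2\min(1,\rho)$. As $\gamma\ge1$, we have $0<\alpha\le\varepsilon^2\le1$, and so $\varepsilon^{-4\alpha}\le\exp(2\varepsilon^2\log\varepsilon^{-2})\le e^2$. Consequently

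$$2\min(1,\rho)\le2\rho^\alpha\le\frac{4a^2e^2}{N^{\alpha/2}}\le\frac{5\exp(2\gamma)}{N^{\alpha/2}},$$

because $\exp(2\gamma)=a^4e^2$. Finally $1\le4/\log3$, and (4) follows. □

**Remark 3.2.** Torma and Szepesvári do not spell out the definition of $h$ for operators. One may prefer to work in $L^1(\mathcal X)$, so that the priors have densities and the operator bounds are assumed on densities only. Both conclusions still hold. Define $\hat\pi_{t+1}=\hat g_{t+1}\cdot\hat F_t\hat\pi_t$; all these measures have densities. The last two lines of (8), with $\hat\pi_t$ in place of $\hat\pi_t^N$, give

$$d(\hat\pi_{t+1},\pi_{t+1})\le\tau\,d(\hat\pi_t,\pi_t)+\beta/2 .$$

By (2), Step 2 and (5) apply to $\hat K_t$ too, with a contraction factor of at most $1-\varepsilon^2$. The first two lines of (8) then give

$$d(\hat\pi_{t+1}^N,\hat\pi_{t+1})\le(1-\varepsilon^2)\,d(\hat\pi_t^N,\hat\pi_t)+2a^2s .$$

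The initial distances are at most $\beta/4$ and $s$, respectively. Hence $2e_t\le\beta/(1-\tau)+4a^2s/\varepsilon^2$. This gives (3), and (4) follows as before.

## 4. RELATED WORK

Two lines of argument are closest to the one above.

The first is the elementary induction for a finite horizon; see Rebeschini and van Handel (2015, Section 1.1). It uses a mean-square version of (6) with $v=1$. In that distance a filter step has the Lipschitz bound $2a^2$, so the resulting estimate grows exponentially with time. Step 4 has the shape of this induction, and Step 3 is the usual estimate for self-normalized importance sampling.

The second is the telescoping argument for time-uniform bounds, developed by Del Moral and Miclo (2000), Del Moral and Guionnet (2001) and Del Moral (2004, Chapter 7). Le Gland and Oudjane (2004) use it with the Hilbert metric and treat both model and sampling errors. Del Moral and Gerber (2026) give a recent account and extend it to non-compact models. The uniform rate $N^{-1/2}$ in (3) is known from this literature and is not claimed as new.

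The telescoping argument introduces the filter maps between all pairs of times. It proves a forgetting estimate for them, through an auxiliary time-inhomogeneous Markov chain or through Birkhoff's theorem (Birkhoff, 1957). It then bounds the multi-step likelihoods, so that the estimate can be applied to sampling errors, and sums the propagated errors. The present proof needs none of these multi-step objects, although it is indebted to them: the map $(v,\varphi)\mapsto(v',\varphi')$ is one step of the backward recursion behind the auxiliary chain. The contribution here is to build the supremum over $v$ into the distance, so that the finite-horizon induction itself becomes uniform in time. We do not know of an earlier use of (6) for this purpose.

Inequality (7) is also known. It is the sharp bound of Cohen and Fausti (2023), and a version for finite-dimensional cones appears in Reeb, Kastoryano and Wolf (2011). It improves the comparison of Atar and Zeitouni (1997), whose constant accounts for the $\log3$ in (4). The ratio $(A-B)/(A+B)$ in Step 1 is the coefficient of colligation of Yule (1912). The bound $\operatorname{osc}(\varphi')\le\tau$ is a form of the inequality of Hopf (1963). These facts are proved above, not assumed.

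Choosing a distance in which a single step contracts is a familiar strategy, used for example by Hairer and Mattingly (2011) for Harris' theorem. For particle systems, Vuckovic (2026) runs a one-step recursion in the Wasserstein distance, under Lipschitz assumptions and with dimension-dependent rates.

## 5. CONCLUSIONS

The stability theorem of Torma and Szepesvári has been proved under its original hypotheses and with its original constants. The proof consists of an inequality between two numbers, a one-step identity, a variance bound and a linear recursion. The same numerical inequality supplies both the contraction factor and the cost of the model error.

The positivity assumptions (2) remain restrictive. As in the original theorem, applying the result to a particular local search requires checking that the transition density it induces satisfies the hypotheses.
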